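\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib,parskip,hyperref}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\meter}{\texttt{METER}}
\newcommand{\probe}{\texttt{PROBE}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\Cov}{\mathrm{Cov}}

\title{What Does It Cost to Check an Agent?\\
Optimal Online Predictive Bounds without Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online upper predictive bounds on the number of interactions an AI
agent needs to solve a task, when checking a bound consumes a limited budget.
Lotan, Feldman and Romano certify coverage up to a residual, provided that
every bound is checked with probability at least $g_{\min}>0$. No such
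$g_{\min}$ is affordable when checking costs have infinite mean. We remove
this assumption. Our method, \meter{}, accepts unbounded, adversarial costs
that are unknown before a run, and it never exceeds its budget. With high
probability, its certificate holds at all horizons at once, and the residual
is zero if the method may abstain. For every cost sequence, we prove a lower
bound on the residual and abstentions of any valid method, even one that knows
the costs. \meter{} is within a factor $O(\sqrt{\log n})$ of this bound after
$n$ tasks, and we show that every online method must lose this factor. When
costs have a bounded conditional $p$-th moment, the factor disappears:
\meter{} attains the minimax rate $n^{-\min(p,1/2)}$ without knowing $p$ or
the scale of the costs. These optimality statements hold for a fixed target
level and a model whose miscalibration is bounded, up to constants and an
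iterated logarithm.
\end{abstract}

\section{Introduction}

Before an agent starts a task, its user would like to know how long it will
take. \citet{lotan2026} formalize this as an online prediction problem. For
each arriving task $X_t$, one announces an upper predictive bound (UPB) $U_t$
on the \emph{time-to-success} $T_t$. With $\mathcal D_{t-1}$ the observed
history, the goal after $n$ tasks is
\begin{equation}\label{eq:goal}
 \Cov_n:=\frac1n\sum_{t=1}^n
 \Prob(T_t\le U_t\mid X_t,\mathcal D_{t-1})\ \ge\ 1-\alpha .
\end{equation}
To learn whether a bound was correct, the evaluator must keep the agent
running until it succeeds or reaches $U_t$. Only $B$ interactions per task are
available for this purpose, so many outcomes remain censored. Unlike in
offline conformal survival analysis \citep{candes2023,davidov2025}, the tasks
need not be exchangeable, and the budget must be spent before future tasks are
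seen.

The main theorem of \citet{lotan2026} states that their method, \probe{},
satisfies $\Cov_n\ge1-\alpha-\rho$ with probability $1-\delta$ at a fixed
horizon. The computable residual $\rho$ includes a buffer of order
$\sqrt{\log(1/\delta)/(ng_{\min})}$. Here $g_{\min}$ is a \emph{positivity
floor}: every bound must be checked with at least this probability. Under
positivity, \citet{qiao2026} show that $(ng_{\min})^{-1/2}$ is the minimax
rate in a closely related problem.

Under a budget, however, positivity is restrictive. It forces the evaluator to
pay, in expectation, a fraction $g_{\min}$ of the cost of checking everything.
A few very long tasks therefore make $g_{\min}$ small, and costs of infinite
mean leave no feasible floor.

Two questions follow. \emph{Can coverage be certified under a hard budget with
no assumption on the costs? If so, which feature of the costs determines the
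best possible accuracy?}

\subsection{Our Contribution}

We answer both with \meter{} (\textbf{ME}tered \textbf{T}runcated
\textbf{E}valuation \textbf{R}uns). Besides a predictive model, its only
inputs are $\alpha$, $\delta$ and $B$.

\begin{itemize}
\item \textbf{Coverage without positivity.} For arbitrary task streams,
\meter{} gives a two-sided coverage certificate at all horizons
simultaneously, while meeting the budget on every sample path. One version
always issues finite bounds. The other may abstain, and it
achieves~\eqref{eq:goal} with no residual (Theorems~\ref{thm:cov}
and~\ref{thm:budget}).

\item \textbf{Optimality for every cost sequence.} We identify a functional
$\Psi_n$ of the costs that lower bounds the combined residual and abstentions
of every valid method. The radius of our certificate is within a factor
$O(\sqrt{\log n})$ of $\Psi_n$, and no online method can improve the order of
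this factor (Theorem~\ref{thm:lower}(a,b)).

\item \textbf{Half a moment suffices.} With a bounded conditional $p$-th
moment of the costs, the same method has rate $n^{-\min(p,1/2)}$, which is
optimal (Theorem~\ref{thm:lower}(c)). The root-$n$ rate thus extends to
streams for which positivity is infeasible.
\end{itemize}
Section~\ref{sec:guarantees} states exactly in what sense the upper and lower
bounds match.

\subsection{Problem Setup}

We use the protocol of \citet{lotan2026}. In round $t$ the evaluator sees
$X_t$ and issues $U_t\in\{0,1,\ldots\}\cup\{\infty\}$. The user runs the agent
for up to $R_t\in\{0,1,\ldots\}$ steps. The evaluator then chooses a censoring
time $C_t\ge R_t$, and observes $\min(T_t,C_t)$ and $\one\{T_t\le C_t\}$,
where $T_t\in\{1,2,\ldots\}\cup\{\infty\}$. Censoring does not alter the
agent's behavior. The history $\mathcal D_t$ contains all observations,
decisions and coin flips through round $t$.

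The evaluator spends $\sigma_t=(\min(T_t,C_t)-R_t)_+$. For a given $B>0$ we
require the hard budget
\begin{equation}\label{eq:budget}
 \sum_{t=1}^n\sigma_t\le Bn\qquad\text{for all }n .
\end{equation}
The triples $(X_t,R_t,T_t)$ may depend on the past in any way, but cannot
anticipate the evaluator's fresh coin flips. We call such a process an
\emph{environment}.

Let $e_t=\one\{T_t>U_t\}$. The bound $U_t=\infty$ always covers and needs no
check. We call it an \emph{abstention}, write $A_n$ for the number of
abstentions through round $n$, and call the other rounds \emph{active}. On an
active round, define
\[
 d_t=(U_t-R_t)_+,\qquad c_t=(\min(T_t,U_t)-R_t)_+ .
\]
The nominal cost $d_t$ is known before the evaluator's run. The
\emph{verification cost} $c_t\le d_t$ is what it would take to observe $e_t$,
and it is generally unknown. On abstentions set $c_t=0$. Always
$c_t\le T_t$.

For $L>0$, define the \emph{verification complexity} of $c=(c_1,\ldots,c_n)$
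by
\begin{equation}\label{eq:psi}
 \Psi_n(c;L)=\sqrt{nL}+
 \max\Bigl\{\sum_{t=1}^n\min(1,\sqrt{c_tw_t}):\
 w_1\ge\cdots\ge w_n\ge0,\ \sum_{t=1}^nw_t\le \frac LB\Bigr\}.
\end{equation}
The weights act as prices for the constraints in~\eqref{eq:budget}. They are
nonincreasing because budget can be saved but not borrowed. The constant
choice $w_t=L/(Bn)$ is feasible, and every feasible $w$ has $w_t\le L/(Bt)$.
Hence
\begin{equation}\label{eq:sandwich}
 \sum_{t=1}^n\min\Bigl(1,\sqrt{\tfrac{c_tL}{Bn}}\Bigr)
 \le\Psi_n(c;L)-\sqrt{nL}\le
 \sum_{t=1}^n\min\Bigl(1,\sqrt{\tfrac{c_tL}{Bt}}\Bigr).
\end{equation}
Also, $\Psi_n$ is nondecreasing in $c$ and $L$, and
$\Psi_n(c;\gamma L)\le\sqrt\gamma\,\Psi_n(c;L)$ for $\gamma\ge1$.

\section{Background}

Adaptive conformal inference \citep{gibbs2021} moves a calibration parameter
in response to past errors. We write the predictive model as a nondecreasing
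map $q_t:\mathbb R\to\{0,1,\ldots\}$ determined by $(X_t,\mathcal D_{t-1})$.
For the upper-tail quantile estimates $\widehat q_t(x;\tau)$,
$0<\tau\le\tau_{\max}$, used by \probe{}, one can take
$q_t(a)=\lfloor\widehat q_t(X_t;\alpha e^{-a})\rfloor$, with $q_t(a)=0$ when
$\alpha e^{-a}>\tau_{\max}$.

Validity will not depend on the model. Tightness will, through
\begin{equation}\label{eq:b}
\begin{gathered}
 \bar m_t(a)=\Prob(T_t>q_t(a)\mid\mathcal D_{t-1}),\\
 b_n=\inf\{b\ge0:\ \bar m_t(b)\le\alpha\le\bar m_t(-b)
 \text{ for all }t\le n\},
\end{gathered}
\end{equation}
with $\inf\varnothing=\infty$. We use regular conditional laws, so $\bar m_t$
is nonincreasing. The quantity $b_n$ is the largest adjustment the model has
needed, and the method does not know it. For i.i.d.\ tasks and a fixed
quantile model as above, $b_n$ is a constant. It is finite if some member of
the family has marginal coverage at least $1-\alpha$.

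Average coverage can be achieved by alternating very large and very small
bounds. To exclude this, we also control the regret of the played parameters
$a_t$ in conditional pinball risk, whose slope at $a$ is
$\alpha-\bar m_t(a)$:
\[
 \mathrm{Reg}_n(a)=\sum_{t\le n,\ \mathrm{active}}\
 \int_{a_t}^{a}(\bar m_t(x)-\alpha)\,dx .
\]

When $e_t$ is observed only with probability $\pi_t$, inverse-probability
weighting divides the observed error by $\pi_t$. Sampling with probability
proportional to the inverse square root of the cost is classical
\citep{cochran1977}, and \citet{abernethy2015} brought it to online learning.
They assume bounded costs, a budget in expectation, and advance knowledge of
the proportionality constant up to a constant factor. We use the same rule
without any of these.

\section{Proposed Method}

\meter{} divides the rounds into consecutive stages $j=1,2,\ldots$, whose
lengths depend on the data. Stage $j$ starts at round $t_j$, with $t_1=1$, and
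has parameters
\[
 \eta_j=2^{-j},\qquad \ell_j=\log\frac{10j(j+1)}{\delta}.
\]
For a round $t$ in stage $j$, the \emph{confidence radius} is
$W_t=12\,\ell_j/\eta_j$. It is nondecreasing in $t$ and known before round
$t$. We also write
\[
 \lambda_n=2+\log_2n,\qquad
 \Lambda_n=\log\frac{10\lambda_n(\lambda_n+1)}{\delta}
 =\log\frac1\delta+O(\log\log n).
\]

\subsection{Guarded Calibration under Censoring}

Let $\widehat e_t$ be the feedback defined in the next subsection, which is
zero on abstentions. Put
\[
 \widehat M_n=\sum_{t\le n}\widehat e_t,\qquad
 D_n=\widehat M_n-\alpha(n-A_n).
\]
On an active round we issue
\begin{equation}\label{eq:update}
 U_t=q_t(a_t),\qquad a_t=D_{t-1}/W_t .
\end{equation}
This is follow-the-regularized-leader with step size $1/W_t$. In the
\emph{unguarded} version, every round is active. The \emph{guarded} version
abstains exactly when one more error could break its certificate:
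\begin{equation}\label{eq:guard}
 \widehat M_{t-1}+W_t+1>\alpha t .
\end{equation}
Overriding a prediction when the error allowance is exhausted is a known
device under full feedback \citep{angelopoulos2023,gui2026}. We apply it to an
upper confidence bound on the unobserved error count.

\subsection{Metered Budget Allocation}

For a round $t$ in stage $j$, define the run cap
\begin{equation}\label{eq:cap}
 K_t=\frac{B}{8\ell_j}\,(t-t_j+1+\gamma_j),\qquad
 \gamma_j=\frac{t_j}{\lambda_{t_j}}\,\one\{j\le\lambda_{t_j}\}.
\end{equation}
Half of the incoming budget funds the current stage. The other half is saved
to give new stages a starting grant, represented by $\gamma_j$. The first half
yields the optimal rates under moment conditions, and the grant protects
against sudden bursts of expensive tasks.

On an active round, after seeing $R_t$, set
\begin{equation}\label{eq:alloc}
\begin{gathered}
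 h_t=\max\bigl\{\eta_j,\min(1,\sqrt{d_t/K_t})\bigr\},\qquad
 \pi_t=\eta_j/h_t,\\
 Z_t\sim\mathrm{Bernoulli}(\pi_t),\qquad
 C_t=R_t+Z_t\min(d_t,\lfloor K_t\rfloor).
\end{gathered}
\end{equation}
A run that reaches the cap without success is counted as an error:
\begin{equation}\label{eq:feedback}
 \bar e_t=\one\{T_t>\min(U_t,R_t+\lfloor K_t\rfloor)\},\qquad
 \widehat e_t=Z_t\bar e_t/\pi_t .
\end{equation}
The indicator $\bar e_t$ is observed whenever $Z_t=1$. Finally, the stage's
\emph{meter} advances by
\begin{equation}\label{eq:meter}
 y_t=\max\bigl\{\eta_j^2,\ \sigma_t/K_t,\ (\eta_j\widehat e_t)^2\bigr\}.
\end{equation}
On abstentions, $C_t=R_t$ and $\widehat e_t=y_t=0$. Stage $j$ \emph{closes}
after the first round at which the sum of its increments $y_t$ exceeds
$3\ell_j$.

One meter suffices because a run that reports an error uses all the steps
assigned to it. Its squared weight is then essentially proportional to its
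spending. So the meter controls spending, variance and truncation bias
together.

\subsection{Theoretical guarantees}\label{sec:guarantees}

For $p,\mu>0$, consider the moment condition
\begin{equation}\label{eq:moment}
 \E[c_t^p\mid\mathcal D_{t-1}]\le\mu^p\qquad\text{for all }t\le n,
\end{equation}
and the associated rate
\[
 r_n(p,\mu;L)=\sqrt{\frac Ln}+\Bigl(\frac{\mu L}{Bn}\Bigr)^{\min(p,1/2)}.
\]
If $T_t$ satisfies the bound in~\eqref{eq:moment}, then so does $c_t$, for
every model.

\begin{theorem}[Coverage validity]\label{thm:cov}
Fix $\alpha,\delta\in(0,1)$ and $B>0$, and run either version of \meter{} in
any environment. With probability at least $1-\delta$, the following hold
simultaneously for all $n\ge1$.
\begin{enumerate}
\item[(a)] \textbf{Validity.}
$|\Cov_n-(1-\widehat M_n/n)|\le W_n/n$. For the guarded version,
\[
 \Cov_n\ge1-\alpha .
\]
\item[(b)] \textbf{Tightness.} For all $a\in\mathbb R$,
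\begin{gather*}
 |\Cov_n-(1-\alpha)|\le\frac{2(b_n+4)W_n}{n},\qquad
 A_n\le\frac{(b_n+4)W_n}{\alpha},\\
 \mathrm{Reg}_n(a)\le(|a|+2)(b_n+4)W_n .
\end{gather*}
For the unguarded version, the residual $\rho=(\widehat M_n+W_n)/n-\alpha$
certified by (a) is at most $(b_n+4)W_n/n$.
\item[(c)] \textbf{Size of the radius.} If $n\ge\Lambda_n$, then
\begin{equation}\label{eq:radius}
 W_n\le36\,\Psi_n(c;16\lambda_n\Lambda_n)
 \le144\sqrt{\lambda_n}\;\Psi_n(c;\Lambda_n),
\end{equation}
and, for every $(p,\mu)$ satisfying~\eqref{eq:moment},
\begin{equation}\label{eq:radiusmoment}
 W_n/n\le204\,r_n(p,\mu;\Lambda_n).
\end{equation}
\end{enumerate}
Parts (a) and (b) also hold with $\Cov_n$ replaced by the realized coverage
$n^{-1}\sum_{t\le n}\one\{T_t\le U_t\}$.
\end{theorem}

The proof is in Appendix~\ref{app:cov}.

\begin{theorem}[Budget validity]\label{thm:budget}
Both versions of \meter{} satisfy~\eqref{eq:budget} on every sample path.
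\end{theorem}

The proof is in Appendix~\ref{app:budget}. By comparison, \probe{} meets its
budget in expectation, and its hard-budget variant guarantees coverage only if
every round can be funded.

Our lower bounds apply to a broad class of competitors. Fix $n$. A method may
know $n$, use any model, and stop runs adaptively. Any randomness it uses to
choose $U_t$ is included in the conditioning in~\eqref{eq:goal}. Call the
method \emph{certified} on a family of environments if, in each of them,
\begin{itemize}
\item $\E\sum_{s\le t}\sigma_s\le Bt$ for all $t\le n$; and
\item it reports a residual $\rho$, computed from its history, such that
$\Cov_n\ge1-\alpha-\rho$ with probability at least $1-\delta$.
\end{itemize}
A method can reduce its residual by abstaining, so we charge for both. Its
\emph{price} is
\[
 \mathfrak P_n=\frac{4n\rho}{\alpha}+5A_n .
\]

For $c\in\{0,1,\ldots\}^n$ and $\varepsilon\in[0,1]^n$, define the environment
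$P_{c,\varepsilon}$ as follows. Let $X_t=c_t$ and $R_t=1$. The $T_t$ are
independent, equal to $\infty$ with probability $\alpha(1+\varepsilon_t/4)$
and to $c_t+1$ otherwise. A run reveals only whether and when it succeeds.
Write $P_c=P_{c,0}$. Under $P_c$, the model $q_t\equiv X_t+1$ is exactly
calibrated. It has $b_n=0$ and verification costs $c_t$ on active rounds.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\alpha\le1/2$, $\delta\le1/16$ and $L=\log(1/\delta)\le n$.
\begin{enumerate}
\item[(a)] \textbf{Every cost sequence.} Fix $c$. Every method certified on
$\{P_{c,\varepsilon}\}_\varepsilon$, including one designed for this $c$,
satisfies
\[
 P_c\bigl(\mathfrak P_n\ge\tfrac12\Psi_n(c;L)\bigr)\ge\tfrac12 .
\]
\item[(b)] \textbf{Unknown future costs.} Suppose $n\ge16$ and
$L\log_2n\le\min(\sqrt n,Bn)$. For every method certified on
$\{P_{c,\varepsilon}\}_{c,\varepsilon}$, there is a $c$ with
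\[
 P_c\Bigl(\mathfrak P_n\ge
 \tfrac16\sqrt{\lfloor\tfrac14\log_2n\rfloor}\;\Psi_n(c;L)\Bigr)\ge\tfrac12 .
\]
\item[(c)] \textbf{Moment classes.} Let $p>0$ and $1\le\mu\le Bn/L$. There is
an i.i.d.\ environment, with a model satisfying $b_n=0$ and~\eqref{eq:moment},
in which every method certified on $\{P_{c,\varepsilon}\}_{c,\varepsilon}$ has
$\mathfrak P_n\ge\frac14n\,r_n(p,\mu;L)$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By Theorem~\ref{thm:cov}, both
versions of \meter{} have $\mathfrak P_n\le5(b_n+4)W_n/\alpha$ with
probability at least $1-\delta$. The guarded version has $\rho=0$, and the
unguarded version has $A_n=0$.

Now fix $\alpha$, let $b_n$ be bounded, and take $\delta\le1/\log n$, so that
$\Lambda_n=O(L)$. In the ranges of Theorem~\ref{thm:lower}, the factor
$\sqrt{\lambda_n}$ in~\eqref{eq:radius} and the rate
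in~\eqref{eq:radiusmoment} are then both optimal up to constants. For larger
$\delta$, the remaining gap is $O(\sqrt{\log\log n})$.

\section{Examples}

\textbf{Bounded costs.} \citet{lotan2026} ensure feasibility by assuming
$d_t\le d_{\max}$ and $B\ge g_{\min}d_{\max}$. Taking $p=1$ and
$\mu=d_{\max}$ in~\eqref{eq:radiusmoment} gives
$W_n/n=O(\sqrt{\Lambda_n/(ng_{\min})})$. This is the order of their buffer,
with $\Lambda_n$ in place of $\log(1/\delta)$. It now holds on both sides, at
all horizons, under a hard budget, and without knowledge of $d_{\max}$.

\textbf{Infinite mean.} Under conditionally independent censoring, positivity
implies $\E\sigma_t\ge g_{\min}\E c_t$. If $\E c_t=\infty$, no positive floor
is compatible with a finite expected budget. Yet for i.i.d.\ tasks with
$\E\sqrt{T_t}<\infty$, we have $W_n/n=O(\sqrt{\Lambda_n/n})$ for every model.
If only $\E T_t^p<\infty$ for some $p<1/2$, then
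$W_n/n=O((\Lambda_n/n)^p)$.

\textbf{No moments.} By~\eqref{eq:sandwich}, for every $x>0$,
\[
 \Psi_n(c;L)\le\sqrt{nL}+2\sqrt{xnL/B}+\#\{t\le n:c_t>x\}.
\]
The first bound in~\eqref{eq:radius} therefore gives $W_n=o(n)$ whenever the
empirical distributions of the costs are tight. If also $b_n$ is bounded,
coverage converges to $1-\alpha$ and the fraction of abstentions tends to
zero.

\section{Discussion}

Coverage can be certified under a hard budget without positivity. The
attainable accuracy is governed by a sum of truncated square roots of the
verification costs, and not knowing future costs loses a factor of order
$\sqrt{\log n}$ in the worst case.

Our results are theoretical, and the constants are not optimized. For
instance, the guarded version abstains on roughly its first
$24\log(20/\delta)/\alpha$ rounds. We do not claim optimal dependence on
$\alpha$ or $b_n$, or that the iterated logarithm is necessary. The lower
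bounds fix the costs and choose a hard outcome law, so informative partial
trajectories may allow better performance on other streams. Finally, as in
\citet{lotan2026}, coverage is averaged over the stream and success is assumed
to be judged correctly.

\appendix

\section{Algorithm}

\textbf{Input:} $\alpha$, $\delta$, $B$ and the models $q_t$. Initialize
$j=t_1=1$, $\widehat M_0=A_0=0$, and the meter $Y=0$. For $t=1,2,\ldots$:
\begin{enumerate}
\item Compute $W_t=12\cdot2^j\ell_j$, $a_t=D_{t-1}/W_t$, and $K_t$
by~\eqref{eq:cap}. Receive $X_t$.
\item If the guard is used and~\eqref{eq:guard} holds, issue $U_t=\infty$, and
set $C_t=R_t$ and $\widehat e_t=y_t=0$.
\item Otherwise issue $U_t=q_t(a_t)$, observe $R_t$, and draw $C_t$
by~\eqref{eq:alloc}. Run until success or $C_t$. Compute $\widehat e_t$ and
$y_t$ by~\eqref{eq:feedback} and~\eqref{eq:meter}.
\item Update $\widehat M_t$, $A_t$ and $D_t$, and add $y_t$ to $Y$. If
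$Y>3\ell_j$, set $t_{j+1}=t+1$, increase $j$ by one, and reset $Y=0$.
\end{enumerate}

\section{Theory}

\subsection{Proof of Theorem~\ref{thm:cov}: Coverage Validity}\label{app:cov}

\subsubsection{Information Timing}

We use three levels of information:
\[
 \F_{t-1}=\sigma(\mathcal D_{t-1}),\qquad
 \mathcal P_t=\sigma(\F_{t-1},X_t),\qquad
 \mathcal L_t=\sigma(\mathcal P_t,R_t,T_1,\ldots,T_t).
\]
Let $(\mathcal A_t)$ be any of the sequences $(\F_{t-1})$, $(\mathcal P_t)$
and $(\mathcal L_t)$. Each is increasing and satisfies
$\F_{t-1}\subseteq\mathcal A_t\subseteq\mathcal L_t$. The stage of round $t$,
the values $K_t,W_t,a_t$, and the decision to abstain are
$\F_{t-1}$-measurable. The variables $\widehat e_t,y_t$ are $\F_t$-measurable,
hence $\mathcal A_{t+1}$-measurable. Since the coin is fresh,
$\Prob(Z_t=1\mid\mathcal L_t)=\pi_t$ on active rounds.

Let $S_j$ be the set of rounds in stage $j$, and put
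\[
 g_t=\min(1,\sqrt{c_t/K_t}),\qquad G_t=\max(1,|a_1|,\ldots,|a_t|).
\]

\subsubsection{The Certificate}

\begin{lemma}[One round]\label{lem:round}
Write $\eta=\eta_j$ for the stage of round $t$. Then $0\le y_t\le1$, and for
every $\F_{t-1}$-measurable $v\in[-1,1]$,
\begin{align}
 \E[y_t\mid\mathcal L_t]&\le\eta g_t+\eta^2,\label{eq:ey}\\
 \E\bigl[e^{(v\eta\widehat e_t-y_t)/2}\mid\mathcal L_t\bigr]
 &\le1+v\eta e_t/2.\label{eq:mgf}
\end{align}
\end{lemma}

\begin{proof}
All claims are immediate on abstentions. On an active round, $\bar e_t\ge e_t$
and $\eta\widehat e_t=Z_t\bar e_th_t$. There are two ways to have
$\bar e_t=1$.
\begin{itemize}
\item If $e_t=1$, then $c_t=d_t$.
\item If $\bar e_t=1$ and $e_t=0$, then
$R_t+\lfloor K_t\rfloor<T_t\le U_t$. By integrality $d_t\ge c_t>K_t$, so
$g_t=h_t=1$.
\end{itemize}
In both cases $h_t=\max(\eta,g_t)$. Also
$\sigma_t=Z_t\min(c_t,\lfloor K_t\rfloor)\le Z_tK_tg_t^2$. Therefore
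\[
 y_t\le\max(\eta^2,Z_tg_t^2)\le1 .
\]
Since $c_t\le d_t$, we always have $g_t\le h_t$, and so
$\pi_tg_t^2\le\eta g_t$. This proves~\eqref{eq:ey}.

Next let $x=Z_t\bar e_th_t$ and $x^*=Z_te_th_t$, both in $[0,1]$. We claim
that
\[
 e^{(vx-y_t)/2}\le1+vx^*/2 .
\]
If $x=x^*$, use $y_t\ge x^2$ and the inequality $e^{u-u^2}\le1+u$ for
$|u|\le1/2$, with $u=vx/2$. If $x\ne x^*$, we are in the second case above
with $Z_t=1$. Then $x=y_t=1$ and $x^*=0$, and the claim reads
$e^{(v-1)/2}\le1$. Finally, $\E[x^*\mid\mathcal L_t]=\eta e_t$
gives~\eqref{eq:mgf}.
\end{proof}

Although the feedback is truncated, \eqref{eq:mgf} involves the true error
$e_t$ and holds for both signs of $v$. The meter absorbs the bias. Since
$y_t\le1$ and $\ell_j\ge\log20>2$, the closing rule also gives, on every path,
\begin{equation}\label{eq:total}
 \sum_{t\in S_j}y_t\le3\ell_j+1\le4\ell_j .
\end{equation}

\begin{lemma}[Good event]\label{lem:good}
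With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(i)] For all $n$,
\begin{equation}\label{eq:dev}
 \Bigl|\sum_{t\le n}v_t\bigl(\widehat e_t-\E[e_t\mid\mathcal A_t]\bigr)\Bigr|
 \le W_n
\end{equation}
in four cases: $v_t=1$ with each of the three choices of $(\mathcal A_t)$, and
$v_t=a_t/G_t$ with $\mathcal A_t=\F_{t-1}$.
\item[(ii)] For every stage $j$ that closes, and for both
$\mathcal A_t=\F_{t-1}$ and $\mathcal A_t=\mathcal L_t$,
\begin{equation}\label{eq:closed}
 \ell_j<\eta_j\sum_{t\in S_j}\E[g_t\mid\mathcal A_t]+\eta_j^2|S_j| .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$ and one of the four cases. Condition~\eqref{eq:mgf} on $\mathcal A_t$
and use $1+u\le e^u$. As membership in $S_j$ is predictable, for either sign
the process
\[
 \exp\Bigl\{\frac12\sum_{t\in S_j,\,t\le n}
 \bigl[\pm\eta_jv_t(\widehat e_t-\E[e_t\mid\mathcal A_t])-y_t\bigr]\Bigr\}
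\]
is a nonnegative supermartingale for $(\mathcal A_{n+1})_{n\ge0}$ that starts
at one. Since $e^y\le1+2y$ on $[0,1]$, the same is true of
\[
 \exp\Bigl\{\sum_{t\in S_j,\,t\le n}
 \bigl(y_t-2\E[y_t\mid\mathcal A_t]\bigr)\Bigr\}
\]
for the two choices in (ii). This makes ten processes per stage. By Ville's
inequality, each ever exceeds $e^{\ell_j}$ with probability at most
$e^{-\ell_j}$. Since $\sum_j10e^{-\ell_j}=\delta$, with probability at least
$1-\delta$ none does.

On this event, \eqref{eq:total} shows that stage $j$ contributes at most
$(4\ell_j+2\ell_j)/\eta_j$ in absolute value to the sum in~\eqref{eq:dev}. If
round $n$ is in stage $J$, the total is at most
$6\sum_{j\le J}2^j\ell_j\le12\cdot2^J\ell_J=W_n$. This proves (i). For a stage
that closes,
\[
 3\ell_j<\sum_{t\in S_j}y_t
 \le2\sum_{t\in S_j}\E[y_t\mid\mathcal A_t]+\ell_j ,
\]
and~\eqref{eq:ey} gives (ii).
\end{proof}

The rest of the proof is deterministic on this event.

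\begin{proof}[Proof of Theorem~\ref{thm:cov}(a)]
Let $M_n=\sum_{t\le n}\E[e_t\mid\mathcal A_t]$. With
$\mathcal A_t=\mathcal P_t$ we have $\Cov_n=1-M_n/n$. With
$\mathcal A_t=\mathcal L_t$, the same expression is the realized coverage. In
both cases~\eqref{eq:dev} gives $|M_n-\widehat M_n|\le W_n$.

For the guarded version, we show $M_t\le\alpha t$ by induction. On an
abstention, $M_t=M_{t-1}$. On an active round, \eqref{eq:guard} fails, so
\[
 M_t\le M_{t-1}+1\le\widehat M_{t-1}+W_t+1\le\alpha t .\qedhere
\]
\end{proof}

\subsubsection{Tightness}

\begin{proof}[Proof of Theorem~\ref{thm:cov}(b)]
Fix $n$. We may assume $b=b_n<\infty$. Let $\sum'$ denote a sum over active
rounds. On these rounds write $\bar m_t=\bar m_t(a_t)=\E[e_t\mid\F_{t-1}]$,
and put $D_t^*=\sum'_{s\le t}(\bar m_s-\alpha)$. By~\eqref{eq:dev},
$|D_t-D_t^*|\le W_t$.

\emph{Stability.} We show by induction that $|D_t^*|\le(b+1)W_t+1$ for
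$t\le n$. The step is clear on abstentions, and when
$|D_{t-1}^*|\le(b+1)W_t$. If $D_{t-1}^*>(b+1)W_t$, then $a_t>b$.
By~\eqref{eq:b} and monotonicity, the increment $\bar m_t-\alpha$ lies in
$[-1,0]$. As $D^*_{t-1}>1$, the absolute value does not grow. The case
$D_{t-1}^*<-(b+1)W_t$ is symmetric. Since $W_t\ge2$, for $t\le n$ we obtain
\begin{equation}\label{eq:stable}
 |D_t^*|\le(b+2)W_t,\qquad
 |D_t|+1\le(b+3)W_t,\qquad |a_t|\le b+3 .
\end{equation}

\emph{Abstentions and coverage.} If $A_n>0$, let $t\le n$ be the last
abstention. Then $\widehat M_{t-1}=D_{t-1}+\alpha(t-A_n)$,
so~\eqref{eq:guard} gives
\[
 \alpha A_n<D_{t-1}+W_t+1\le(b+4)W_n .
\]
With $M_n$ as in part (a),
\[
 |M_n-\alpha n|\le|M_n-\widehat M_n|+|D_n|+\alpha A_n\le2(b+4)W_n .
\]
Without the guard, $n\rho=D_n+W_n\le(b+4)W_n$.

\emph{Regret.} Let $s_t=D_t-D_{t-1}$, which equals $\widehat e_t-\alpha$ on
active rounds. Since $\bar m_t(\cdot)$ is nonincreasing,
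\begin{equation}\label{eq:regret}
 \mathrm{Reg}_n(a)\le\sideset{}{'}\sum_{t\le n}(\bar m_t-\alpha)(a-a_t)
 =aD_n^*-\sum_{t\le n}s_ta_t
 +\sideset{}{'}\sum_{t\le n}(\widehat e_t-\bar m_t)a_t .
\end{equation}
The first term is at most $|a|(b+2)W_n$.

For the second term, $2W_ts_ta_t=D_t^2-D_{t-1}^2-s_t^2$. Because $W_t$ is
nondecreasing and $D_0=0$, summation by parts gives
$\sum_{t\le n}(D_t^2-D_{t-1}^2)/W_t\ge0$. On active rounds of stage $j$ we
have $s_t^2\le\max(\widehat e_t^{\,2},1)\le4^jy_t$. If round $n$ is in stage
$J$, then~\eqref{eq:total} yields
\[
 -\sum_{t\le n}s_ta_t\le\sum_{t\le n}\frac{s_t^2}{2W_t}
 \le\sum_{j\le J}\frac{4^j\cdot4\ell_j}{24\cdot2^j\ell_j}\le W_n .
\]

For the third term, let
$H_t=\sum'_{s\le t}(a_s/G_s)(\widehat e_s-\bar m_s)$. By~\eqref{eq:dev},
$|H_t|\le W_n$ for $t\le n$. The term equals
\[
 G_nH_n-\sum_{t<n}(G_{t+1}-G_t)H_t\le2G_nW_n\le2(b+3)W_n .
\]
Adding the three bounds in~\eqref{eq:regret} gives
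$\mathrm{Reg}_n(a)\le(|a|+2)(b+4)W_n$.
\end{proof}

\subsubsection{Size of the Radius}

\begin{proof}[Proof of Theorem~\ref{thm:cov}(c)]
\emph{Every stage receives its grant.} Suppose stage $j$ closes. Since
$g_t\le1$, inequality~\eqref{eq:closed} gives $2<\ell_j<2\eta_j|S_j|$. Thus
$t_{j+1}>|S_j|>2^j$, and so $j+1\le\lambda_{t_{j+1}}$. Also
$1\le\lambda_{t_1}$. Every stage $j$ that has started by round $n$ therefore
has
\[
 \gamma_j=t_j/\lambda_{t_j},\qquad j\le\lambda_n,\qquad\ell_j\le\Lambda_n .
\]

\emph{Reduction to the last closed stage.} If round $n$ is in stage $1$, then
$W_n=24\ell_1\le24\sqrt{n\Lambda_n}$, and both claims hold. Otherwise, let
round $n$ be in stage $j+1$, and put $E=\ell_j/\eta_j$. Since
$\ell_{j+1}\le\ell_j+\log3\le\frac32\ell_j$, we have $W_n\le36E$.

Write $\Gamma=\sum_{t\in S_j}\E[g_t\mid\mathcal A_t]$.
Dividing~\eqref{eq:closed} by $\eta_j$ gives $E<\Gamma+n\ell_j/E$. Solving
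this quadratic inequality,
\begin{equation}\label{eq:E}
 E\le\Gamma+\sqrt{n\ell_j}.
\end{equation}

\emph{Arbitrary costs.} Take $\mathcal A_t=\mathcal L_t$, so that
$\Gamma=\sum_{t\in S_j}g_t$. For all $t\le n$, define
\[
 w_t=\frac{8\ell_j}{B\,\bigl((t-t_j)_++1+\gamma_j\bigr)} .
\]
This sequence is nonincreasing and equals $1/K_t$ on $S_j$. Splitting its sum
at $t_j$,
\[
 \sum_{t\le n}w_t\le\frac{8\ell_j}{B}
 \Bigl(\frac{t_j}{\gamma_j}+\sum_{k=2}^n\frac1k\Bigr)
 \le\frac{16\lambda_n\Lambda_n}{B}.
\]
So $w$ is feasible in~\eqref{eq:psi} with $L=16\lambda_n\Lambda_n$.
By~\eqref{eq:E}, $E\le\Psi_n(c;16\lambda_n\Lambda_n)$. Together with the
scaling property of $\Psi_n$, this proves~\eqref{eq:radius}.

\emph{Moment condition.} By Jensen's inequality we may assume $p\le1/2$. Take
$\mathcal A_t=\F_{t-1}$. We have $g_t\le(c_t/K_t)^p$, and the predictable cap
satisfies $K_t\ge B(t-t_j+1)/(8\Lambda_n)$ on $S_j$. Hence
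\[
 \Gamma\le\Bigl(\frac{8\mu\Lambda_n}{B}\Bigr)^p\sum_{k=1}^nk^{-p}
 \le2\sqrt8\;n\Bigl(\frac{\mu\Lambda_n}{Bn}\Bigr)^p .
\]
Now~\eqref{eq:E} and $72\sqrt8<204$ prove~\eqref{eq:radiusmoment}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}: Budget Validity}
\label{app:budget}

\begin{proof}
This argument does not use the good event. Fix $n$. For each stage that has
started by round $n$, let $n_j$ be its number of rounds up to $n$. We have
$\sigma_t\le K_ty_t$ by~\eqref{eq:meter}. By~\eqref{eq:cap}
and~\eqref{eq:total}, stage $j$ has spent at most
\[
 \frac{B(n_j+\gamma_j)}{8\ell_j}\cdot4\ell_j=\frac B2(n_j+\gamma_j).
\]
Clearly $\sum_jn_j=n$. A nonzero grant requires
$j\le\lambda_{t_j}\le\lambda_n$, so there are at most $\lambda_n$ of them.
Each is at most $n/\lambda_n$, because $t/\lambda_t$ increases for $t\ge1$.
Thus $\sum_j\gamma_j\le n$, and the total spending is at most $Bn$.
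\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Lower Bounds}\label{app:lower}

In $P_{c,\varepsilon}$, let $I_t$ indicate that the run of task $t$ reaches
step $c_t+1$. Then $\sigma_t\ge c_tI_t$. No success can occur before that
step. So $I_t$ is determined by $c$, the method's random seed and the previous
rounds, and a round with $I_t=0$ reveals nothing about $T_t$.

\begin{lemma}[Change of measure]\label{lem:change}
Let $\alpha\le1/2$ and $\delta\le1/16$. Suppose that a method's certificate is
valid with probability at least $1-\delta$ under $P_{c,\varepsilon}$, and that
\[
 \sum_{t\le n}\varepsilon_t^2\,P_c(I_t=1)\le2L .
\]
Then $P_c(\mathfrak P_n\ge\sum_t\varepsilon_t)\ge1/2$.
\end{lemma}

\begin{proof}
Put $\alpha_t=\alpha(1+\varepsilon_t/4)\in[\alpha,5/8]$. The Bernoulli
relative entropy satisfies
\[
 \mathrm{kl}(\alpha,\alpha_t)
 \le\frac{(\alpha_t-\alpha)^2}{\alpha_t(1-\alpha_t)}
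 \le\frac{\alpha\varepsilon_t^2}{6}\le\frac{\varepsilon_t^2}{12}.
\]
By the chain rule, the laws of the transcript, including the seed, satisfy
\[
 \mathrm{KL}(P_c\,\|\,P_{c,\varepsilon})
 =\sum_tP_c(I_t=1)\,\mathrm{kl}(\alpha,\alpha_t)\le L/6 .
\]
Under $P_{c,\varepsilon}$, the conditional miscoverage of round $t$ is
\[
 m_t^\varepsilon=\one\{U_t\le c_t\}+\alpha_t\one\{c_t<U_t<\infty\}.
\]
The event $F=\{\sum_tm_t^\varepsilon>n(\alpha+\rho)\}$ depends only on the
transcript, and $P_{c,\varepsilon}(F)\le\delta$. If $P_c(F)\ge1/2$, data
processing would give
$\mathrm{KL}(P_c\,\|\,P_{c,\varepsilon})\ge L/2-\log2\ge L/4$, since
$L\ge4\log2$. This is a contradiction, so $P_c(F)<1/2$.

Checking the three ranges of $U_t$ shows that
\[
 m_t^\varepsilon-\alpha\ge\frac{\alpha\varepsilon_t}{4}
 -\frac{5\alpha}{4}\one\{U_t=\infty\}.
\]
Outside $F$, summing over $t$ gives
$n\rho\ge\frac\alpha4\sum_t\varepsilon_t-\frac{5\alpha}{4}A_n$. This is
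$\mathfrak P_n\ge\sum_t\varepsilon_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $w$ attain the maximum in~\eqref{eq:psi}, set $w_{n+1}=0$, and take
$\varepsilon_t=\min(1,\sqrt{c_tw_t+L/n})$. With expectations under $P_c$,
summation by parts and the budget constraints give
\[
 \sum_tw_t\,\E\sigma_t
 =\sum_t(w_t-w_{t+1})\sum_{s\le t}\E\sigma_s
 \le B\sum_tw_t\le L .
\]
Since $c_tI_t\le\sigma_t$, it follows that
$\sum_t\varepsilon_t^2P_c(I_t=1)\le2L$. Each $\varepsilon_t$ is at least
$\min(1,\sqrt{c_tw_t})$ and at least $\sqrt{L/n}$. Therefore
$\sum_t\varepsilon_t\ge\Psi_n(c;L)/2$, and Lemma~\ref{lem:change} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We use one burst of expensive tasks whose length is unknown. Let
\[
 J=\lfloor\tfrac14\log_2n\rfloor\ge1,\qquad
 h=\lfloor n2^{-J-1}\rfloor,\qquad
 s=\lceil n/2\rceil,\qquad
 x=\Bigl\lceil\frac{Bn}{LJ}\Bigr\rceil .
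\]
The hypotheses imply
\begin{equation}\label{eq:burst}
 s+2^Jh\le n,\qquad x\le\frac{2Bn}{LJ},\qquad h\ge\frac{n^{3/4}}4,\qquad
 nLJ\le\frac{n^{3/2}}{4}\le4h^2 .
\end{equation}
For $k=1,\ldots,J$, let $c^{(k)}_t=x$ if $s<t\le s+2^kh$, and $c^{(k)}_t=0$
otherwise. Define the disjoint blocks $V_k=\{t:s+2^{k-1}h<t\le s+2^kh\}$.

Under $P_{c^{(J)}}$, the budget gives
$\sum_k\E\sum_{t\in V_k}I_t\le Bn/x\le LJ$. So some $k$ has
$\E\sum_{t\in V_k}I_t\le L$. The environments $P_{c^{(k)}}$ and $P_{c^{(J)}}$
agree through the end of $V_k$, so the same bound holds under $P_{c^{(k)}}$.
Apply Lemma~\ref{lem:change} with $c=c^{(k)}$ and
$\varepsilon_t=\one\{t\in V_k\}$. With probability at least $1/2$,
\[
 \mathfrak P_n\ge2^{k-1}h .
\]
On the other hand, the burst lies after round $n/2$. By~\eqref{eq:sandwich}
and~\eqref{eq:burst},
\[
 \Psi_n(c^{(k)};L)\le\sqrt{nL}+2^kh\sqrt{\frac{2xL}{Bn}}
 \le\frac{2h}{\sqrt J}+\frac{2\cdot2^kh}{\sqrt J}
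 \le\frac{3\cdot2^kh}{\sqrt J}.
\]
Together these give $\mathfrak P_n\ge\sqrt J\,\Psi_n(c^{(k)};L)/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Draw $X_1,\ldots,X_n$ i.i.d.\ with $\E X_t^p\le\mu^p$, and then run the
environment $P_X$. The model $q_t\equiv X_t+1$ has $b_n=0$ and verification
costs at most $X_t$, so~\eqref{eq:moment} holds. Part (a) applies
conditionally on $X$. It therefore suffices to choose the law of $X_t$ so that
$\Psi_n(X;L)\ge\frac n2r_n(p,\mu;L)$ with probability at least $1/2$.

If $p\ge1/2$, take $X_t=\lfloor\mu\rfloor\ge\mu/2$. Then~\eqref{eq:sandwich}
gives $\Psi_n(X;L)\ge\sqrt{nL}+n\sqrt{\mu L/(2Bn)}$, which suffices.

If $p<1/2$, let $x=\lceil Bn/L\rceil$, so that $\mu\le x\le2Bn/L$. Take
$X_t=x$ with probability $\theta=(\mu/x)^p$, and $X_t=0$ otherwise.
By~\eqref{eq:sandwich}, $\Psi_n(X;L)\ge\sqrt{nL}+N$, where
$N\sim\mathrm{Binomial}(n,\theta)$ counts the nonzero $X_t$. A binomial median
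is at least $\lfloor n\theta\rfloor$ \citep{kaas1980}, so $N\ge n\theta-1$
with probability at least $1/2$. Since $\sqrt{nL}\ge2$ and
$\theta\ge\frac12(\mu L/(Bn))^p$, the required bound follows.
\end{proof}

\section{Additional Related Work}

Inverse-probability-weighted online calibration appears in \citet{zhao2024}
and \citet{wang2025}. \citet{qiao2026} prove two-sided high-probability bounds
under positivity, with a step size tuned to the horizon, and a minimax lower
bound for a class of nondegenerate calibrators. \citet{skalse2026} study
queries that replace predictions. These works do not consider unbounded
checking costs under a hard budget. \citet{gui2026} and \citet{mliu2026}
quantify the efficiency lost by enforcing coverage constraints when outcomes
are fully observed. Our calibration step follows the known connection between
coverage and regularized online learning \citep{ramalingam2025,tliu2026}.

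The closest work on data acquisition is \citet{abernethy2015}, whose upper and
lower bounds on expected regret already involve an average of square roots of
costs. \citet{chen2018} trade bias for variance by ignoring expensive data,
for arrivals in random order. What we add is the meter and cap schedule for
unbounded adversarial costs, the resulting time-uniform coverage guarantee,
and the matching lower bounds.

The exponential inequality in Lemma~\ref{lem:round} and the union bound over
geometric scales are standard tools for self-normalized martingales and
confidence sequences \citep{fan2015,howard2021}. The nested instances in
Theorem~\ref{thm:lower}(b) follow a pattern familiar from lower bounds for
online knapsack \citep{zhou2008}.

\end{document}
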